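# Asymptotic Active Learning Cannot Adapt to the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the PAC-asymptotic model of active learning, exponential rates come from a hierarchy of hypotheses built for the data distribution. We ask whether one learner can attain these rates under all distributions that admit them. It cannot, even for linear separators in the plane, and even if it is handed the distribution and may process it by any Borel rule. Every such learner needs nearly $1/\epsilon$ labels, for arbitrarily small $\epsilon$, on some problem that a tailored learner solves exactly with finitely many labels. On the positive side, for every closed VC class, unlabeled data alone recovers the tailored rate on infinitely many, arbitrarily long ranges of $\epsilon$.

## 1 Introduction

An active learner has a free supply of unlabeled examples and pays only for the labels it requests. If it must certify its own accuracy, then even intervals on the line require $\Omega(1/\epsilon)$ labels [5]. Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman [1] observed that many such lower bounds disappear when the learner only has to find a good classifier, with constants that may depend on the target. In their *PAC-asymptotic* model, many pairs $(C,D)$ of a class and a distribution are learnable with $\mathrm{polylog}(1/\epsilon)$ labels.

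Their learners are designed for one distribution at a time. In particular, their generic decomposition procedure sets aside the classifiers whose disagreement coefficient under $D$ is infinite, and the learner bets on these separately. Since unlabeled data is free, this dependence on $D$ looks like a convenience. We ask whether it is one. *For a fixed class $C$, is there a single learner that achieves an exponential rate under every $D$ for which $(C,D)$ is learnable at an exponential rate?* We show the following.

1. The answer is no, already for linear separators in the plane. For every learner and every $\varphi(\epsilon)=o(1/\epsilon)$, there are a distribution and a target on which the learner needs more than $\varphi(\epsilon)$ labels for arbitrarily small $\epsilon$. Under the same distribution, a tailored learner identifies every target exactly with finitely many labels (Theorem 5.1).

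2. This happens in the simplest nontrivial case of the decomposition procedure. Only one classifier and its negation have infinite disagreement coefficient, so no recursive call is made. Adaptation also fails among distributions with $C^\infty$ densities (Theorem 5.5).

3. Adaptation is possible *infinitely often*. For every closed VC class and every rate, one learner attains that rate, up to logarithmic factors, on infinitely many long ranges of $\epsilon$, under each distribution that admits the rate (Theorem 4.1). Under other distributions it may sample forever, and this is unavoidable (Theorem 5.6).

The main lower bound hides nothing about $D$. It covers every learner that reads finitely many unlabeled examples between requests, however many that is. It also covers learners that receive $D$ exactly and may integrate and take limits without restriction. The obstacle is that no Borel rule can work out from $D$ which classifier to bet on.

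The closest earlier work is Hanneke's [10]. Balcan, Hanneke and Wortman Vaughan [2] had proved that $o(1/\epsilon)$ labels suffice for every VC class, using a learner that depends on $D$. Hanneke removed this dependence and gave sufficient conditions for his learner to have an exponential rate. Theorem 5.1 shows that his $o(1/\epsilon)$ guarantee cannot be improved even under the promise that finitely many labels suffice. Hanneke, Karbasi, Moran and Velegkas [11] characterize the best rate achievable under all realizable distributions, for learners that fix their unlabeled sample size in advance. We put no limit on unlabeled data and compare, for each $D$, with the best learner for that $D$. Göpfert et al. [8] compare finite unlabeled samples with a known marginal in semi-supervised learning. Our gap persists when the marginal is known.

Our methods borrow from computability theory. Lemma 5.4 combines the diagonal argument of Kleene's recursion theorem with the fact that simply described countable closed sets can have very complicated members [3]. The contrast between items 1 and 3 parallels that between Conidis's result on effective packing dimension [4] and Hitchcock's compactness argument for effective Hausdorff dimension [12].

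## 2 The PAC-Asymptotic Model

Let $X$ be a standard Borel space and $C$ a class of functions $X\to\{-1,1\}$ of finite VC dimension, satisfying the usual measurability conditions for uniform convergence [14]. For a distribution $D$, write $\mathrm{dist}(g,h)=D(g\ne h)$. The error of $g$ is its distance from the target $h^*\in C$.

A learner has random bits and an infinite i.i.d. sequence of examples from $D$. It requests labels of these examples one at a time and announces a guess $\hat h_t$ after $t=0,1,2,\dots$ requests. If it *stalls*, meaning that its next action never comes, it is deemed to keep its last guess (the constant $-1$ if it has none).

**Definition 1** *The* active sample complexity *$S(\epsilon,\delta,h^*)$ of a learner is the least $t$ such that, for each $s\ge t$, the guess $\hat h_s$ has error at most $\epsilon$ with probability at least $1-\delta$. The random variable $N(\epsilon)$ is the least $t$ such that all guesses from $\hat h_t$ on have error at most $\epsilon$.*

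Following [1], $(C,D)$ is *learnable at an exponential rate* if some learner has $S(\epsilon,\delta,h)\le\gamma_h\,\mathrm{polylog}(1/\epsilon,1/\delta)$ for all $h\in C$, with each $\gamma_h$ finite. More generally, for a nonincreasing function $f\ge1$, we call $(C,D)$ *learnable at rate $f$* if some learner has $S(\epsilon,1/4,h)\le\gamma_hf(\epsilon)$ for all $h\in C$. In both definitions the learner is chosen after $D$, and we call it *tailored*.

**Definition 2** ([9]) *Let $B(h,r)=\{g\in C:\mathrm{dist}(g,h)\le r\}$, and let $\Delta_r$ be the mass of the set of points on which members of $B(h,r)$ disagree. The* disagreement coefficient *of $h$ is $\theta_h=\sup_{r>0}\Delta_r/r$.*

Suppose $C$ is a countable union of subclasses, and within each subclass the coefficients, computed relative to that subclass, are bounded. Then $(C,D)$ is learnable at an exponential rate [1, 2]. The procedure of [1, Section 4.4] looks for such subclasses. It sorts the classifiers with finite $\theta_h$ by that value and puts the rest in a set $A$. It recurses on $A$ if some coefficient relative to $A$ is still infinite.

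## 3 Learners That Adapt to the Distribution

We consider two ways for a single learner to find out about $D$.

**Definition 3** *A* sampling learner *is not given $D$. It reads examples one at a time and takes each action after reading finitely many. It chooses adaptively how many to read, and it may stall by reading forever.*

**Definition 4** *A* Borel learner *is given $D$ and the entire sequence of examples. Its next request (or its decision to stall) and its prediction $\hat h_t(x)$ are Borel functions of these, of its random bits, of the labels received, and of $x$.*

Here distributions carry the standard Borel structure generated by the maps $D\mapsto D(E)$. Borel rules are closed under integration, countable suprema and limits. Some restriction is needed in Definition 4, since otherwise the axiom of choice would select a tailored learner for each $D$.

Sampling learners need no such restriction in our main theorem. For distributions on a fixed countable set, each action of a sampling learner depends only on its random bits and on one of countably many finite histories. The learner is therefore automatically Borel there.

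The example of intervals shows why adaptation might seem easy. Under the uniform distribution, an interval of width $w$ has coefficient about $1/w$. The all-negative classifier, on which the learner must bet, can thus be recognized as the place where the coefficients blow up. Our construction has many such places. Nearly all are decoys whose own coefficients are finite.

We write $C_{\rm lin}$ for the linear separators in $\mathbb R^2$, meaning the classifiers whose positive and negative regions are both convex. Apart from the constants, these are the open halfplanes together with none, all, or a ray of the boundary line. This convention makes the class closed under pointwise limits. Our hard targets are ordinary open halfplanes.

## 4 Tailored Rates Infinitely Often

Call $C$ *$D$-complete* if it is complete under $\mathrm{dist}$. VC classes are totally bounded, so $C$ is then compact. A class that is closed in $\{-1,1\}^X$, such as $C_{\rm lin}$, is $D$-complete for every $D$. Indeed, a Cauchy sequence has an almost everywhere convergent subsequence, and any pointwise cluster point of that subsequence is a limit.

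**Theorem 4.1** *Fix $C$, a rate $f$, and any integer function $L(n)\ge n$. There is a sampling learner with the following property. Suppose $C$ is $D$-complete and $(C,D)$ is learnable at rate $f$. Then for every $h^*\in C$, almost surely the learner never stalls, and there are infinitely many $n$ such that*
$$N(25\cdot2^{-k})\le 3k^6f(2^{-k})\qquad\text{for all } k\in[n,L(n)].$$

**Proof:** Put $\epsilon_k=2^{-k}$ and $q_k=\lceil kf(\epsilon_k)\rceil$. Divide the examples into an infinite *pool* and finite samples $Q_1,Q_2,\dots$. Let $\mathrm{dist}_k$ be the empirical distance on $Q_k$. Call $Q_k$ *accurate* if $|\mathrm{dist}_k-\mathrm{dist}|\le\epsilon_k$ on $C\times C$. By uniform convergence, we can choose $|Q_k|$, independently of $D$, so that this fails with probability at most $2^{-k}$. Let $G_k\subseteq C$ contain one classifier for each labeling of $Q_k$ realized by $C$.

A *$k$-plan* is a nonempty finite list of decision trees of depth at most $q_k$, which query pool points and have leaves in $G_k$. A tree *succeeds* on $h$ if the answers of $h$ lead to a leaf $g$ with $\mathrm{dist}_k(g,h)\le6\epsilon_k$. A plan *serves* $h$ if at least half its trees succeed on $h$.

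*The learner.* It works in epochs, the first starting at $a=1$. For $M=a,a+1,\dots$, it searches for $k$-plans, $a\le k\le M$, each with at most $M$ trees over the first $M$ pool points, such that:

> for every $h\in C$ there is an $n$ with $[n,L(n)]\subseteq[a,M]$ for which all the plans with $k\in[n,L(n)]$ serve $h$.

For each $M$ this search involves finitely many examples. Once it succeeds, the learner runs rounds $k=a,\dots,M$ and starts a new epoch at $M+1$.

In round $k$ it draws $k$ independent random trees from the $k$-plan, runs them on the target, and adds their outputs to a growing list of candidates. It then holds a tournament in the style of [2, 10]. For each pair of candidates that differ on $Q_k$, it requests the labels of $k$ independent random points of $Q_k$ on which they differ. One candidate *beats* the other if it is right on more than $2/3$ of these. An unbeaten candidate, if there is one, becomes the guess until the next round ends. A round with no requests makes a dummy request.

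The list has at most $k^2$ members in round $k$. Hence rounds $1,\dots,k$ use at most $k^2q_k+k^6\le3k^6f(\epsilon_k)$ requests.

*Every search ends.* Let $\mathcal L$ be a tailored learner with rate $f$. Let $\pi_k(h)$ be the probability that, on target $h$, its guess after $q_k$ requests has error less than $2\epsilon_k$.

The function $\pi_k$ is lower semicontinuous. Given $h$ and $\eta>0$, choose $m$ so that, with probability at least $1-\eta$, these requests fall among the first $m$ examples. Choose $\beta>0$ so that the error is below $2\epsilon_k-\beta$ with probability at least $\pi_k(h)-\eta$. If $\mathrm{dist}(h,h')<\min(\beta,\eta/m)$, then $h$ and $h'$ agree on the first $m$ examples with probability at least $1-\eta$. Thus $\pi_k(h')\ge\pi_k(h)-3\eta$.

It follows that the sets
$$U_n=\{h:\pi_k(h)>2/3\text{ for all }k\in[n,L(n)]\}$$
are open. Each $h$ belongs to $U_n$ for all $n\ge\gamma_h$. By compactness, for every $b$, finitely many $U_n$ with $n\ge b$ cover $C$.

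Condition on the samples $Q_k$, of which almost surely all but finitely many are accurate. Fix an accurate $Q_k$. Split the pool into infinitely many infinite sequences and give each to a copy of $\mathcal L$ with its own random bits. The first $q_k$ requests of each copy define a decision tree. Replace the guess at each leaf by a $\mathrm{dist}$-nearest member of $G_k$.

Every $h\in C$ is within $\epsilon_k$ of $G_k$. So a guess within $2\epsilon_k$ of $h$ is replaced by one within $5\epsilon_k$ of $h$, whose empirical distance from $h$ is at most $6\epsilon_k$. We therefore have i.i.d. trees, each succeeding on $h$ with probability at least $\pi_k(h)$.

The outcomes of $\ell$ trees on $h$ depend on the labels of at most $|Q_k|+\ell2^{q_k}$ points. By Sauer's lemma, the number of outcome patterns over $h\in C$ is polynomial in $\ell$. The success frequencies thus converge uniformly over $C$, almost surely [14]. For large $\ell$, the first $\ell$ trees form a plan serving every $h$ with $\pi_k(h)>2/3$.

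Given $a$, take $b\ge a$ beyond the last inaccurate sample, and a finite cover of $C$ by sets $U_n$ with $n\ge b$. The plans just constructed for the corresponding $k$, with arbitrary one-tree plans for the other $k$, meet the search condition once $M$ is large.

*Accuracy.* By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the following hold for all large $k$:

- $Q_k$ is accurate.
- All tournament frequencies in round $k$ are within $1/12$ of their means.
- If the $k$-plan serves $h^*$, one of the drawn trees succeeds on $h^*$.

In such a round, a candidate $g_0$ minimizing $\mathrm{dist}_k(\cdot,h^*)$ is unbeaten. If $g$ is any unbeaten candidate, then $g_0$ is right on at most $3/4$ of their disagreements in $Q_k$. Hence $\mathrm{dist}_k(g,h^*)\le3\,\mathrm{dist}_k(g_0,h^*)$.

If $k$ is large and the $k$-plan serves $h^*$, the list acquires a candidate of error at most $7\epsilon_k$. From then on every tournament winner has error at most $3\cdot8\epsilon_k+\epsilon_k=25\epsilon_k$. Each epoch supplies a new range $[n,L(n)]$ of plans that serve $h^*$, which proves the theorem. ▮

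## 5 Lower Bounds

We now show that "infinitely many" in Theorem 4.1 cannot be strengthened to "all large", for any learner.

**Theorem 5.1** *Let $\mathcal A_1,\mathcal A_2,\dots$ be Borel learners or sampling learners on $\mathbb R^2$, and let $\varphi(\epsilon)=o(1/\epsilon)$ be positive. There are a distribution $D$, an open halfplane $h^*$, and a sequence of accuracies tending to $0$ such that:*

*(a) A tailored learner learns every $h\in C_{\rm lin}$ exactly: almost surely $N(0)\le\gamma_h$, for a finite constant $\gamma_h$.*

*(b) Up to null sets, $h^*$ and $-h^*$ are the only members of $C_{\rm lin}$ with infinite disagreement coefficient.*

*(c) For every $i$ and every $\delta<1$, the learner $\mathcal A_i$ has $S(\epsilon,\delta,h^*)>\varphi(\epsilon)$ for all small enough $\epsilon$ in the sequence. Almost surely, the same holds for $N(\epsilon)$.*

Since a countable family is allowed, a single $D$ defeats every computer program with oracle access to $D$.

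We start from the tree example of [1, Theorem 4.5], where it is also remarked that the example can be realized by linear separators. On the full tree, every learner overlooks some branch. We prune the tree so that only one difficult branch remains. Pruning changes the distribution, and so changes which branches the learner overlooks. A fixed point argument resolves this circularity.

### 5.1 Trees in the Plane

Consider a rooted tree in which every node has finitely many children, and at least two. A *subtree* is a nonempty set of nodes closed under taking ancestors. A *branch* is an infinite path from the root. Write $w\preceq u$ if $w$ is $u$ or an ancestor of $u$.

Each node $v$ receives a center $m_v$, a width $\rho_v$, two intervals and a point:
$$I_v=[m_v+\tfrac12\rho_v,\ m_v+\tfrac34\rho_v],\qquad J_v=[m_v-2\rho_v,\ m_v+2\rho_v],\qquad P_v=(m_v,\ \rho_v^2-m_v^2).$$
The root has center $0$ and width $1$. If $u$ has $c$ children, cut $I_u$ into $c$ equal pieces. The children have the midpoints of these pieces as centers, in order, and have width $\rho_u/(20c)$. Their intervals $J_v$ are then disjoint subsets of $I_u\subset J_u$.

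For real $\xi$, consider the open halfplane above the line $y=\xi^2-2\xi x$. The height of $P_v$ above this line is $\rho_v^2-(\xi-m_v)^2$. For a node $u$, let $h_u$ be the halfplane with $\xi=m_u$. For a branch $z$, let $h_z$ be the halfplane with $\xi=\xi_z$, the common point of the intervals $J_v$ along $z$.

In both cases $|\xi-m_v|\le\frac34\rho_v$ for nodes $v$ on the path, and $|\xi-m_v|>2\rho_v$ for all other nodes. So $h_u$ is positive exactly on the nodes $w\preceq u$, and $h_z$ exactly on the nodes of $z$.

The heights have absolute value at least $\frac7{16}\rho_v^2$, and the slopes at most $2$. Hence all these classifiers are constant on the open disc $O_v$ of radius $\rho_v^2/6$ about $P_v$. The discs are disjoint, since any two are separated by some $h_u$.

**Lemma 5.2** *If a subtree $T$ has countably many branches, then $C_{\rm lin}$ induces countably many labelings of $\{P_v:v\in T\}$.*

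**Proof:** Let $K$ be the closure of this set. By König's lemma, $K$ consists of the points $P_v$ and the points $P_z=(\xi_z,-\xi_z^2)$ for branches $z$ of $T$. So $K$ is countable and compact, and its only accumulation points are the $P_z$.

The slope from $P_z$ to $P_{z'}$ is $-(\xi_z+\xi_{z'})$. The slope from $P_z$ to $P_v$ is
$$-(m_v+\xi_z)+\frac{\rho_v^2}{m_v-\xi_z},$$
and $|m_v-\xi_z|\ge\rho_v/2$ for every $v$. Thus slopes from $P_z$ to points of $K$ approaching $P_z$ tend to $-2\xi_z$. It follows that, for each $q\in K$, the lines joining $q$ to other points of $K$ have countable closure $\Lambda_q$ among the lines through $q$.

A line divides $K$ into the part on the line and the parts on its two sides. Only countably many divisions occur. A line missing $K$ can be moved to a rational line without changing the division. A line through $q\in K$ lies in $\Lambda_q$ or in one of countably many complementary arcs, and the division is constant on each arc.

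Finally, rays cut a countable compact subset of a line in only countably many ways. ▮

**Lemma 5.3** *Suppose $g\in C_{\rm lin}$ changes sign at least twice along the children of $u$. Then $g$ or $-g$ agrees with $h_u$ at every node that is not a proper descendant of $u$.*

**Proof:** The children lie on the parabola $y=\rho^2-x^2$, where $\rho$ is their width. After negating $g$ if necessary, three of them have labels $-,+,-$ in order. Take a nonconstant affine function $\psi$ that is nonnegative where $g=1$ and nonpositive where $g=-1$.

The nonzero polynomial $\psi(x,\rho^2-x^2)$ has degree at most two and is $\le0$, $\ge0$, $\le0$ at three successive points of $I_u$. It therefore equals $-\lambda(x-a)(x-b)$ with $\lambda>0$ and $a,b\in I_u$. The coefficient of $y$ in $\psi$ is $\lambda$, so
$$\psi(P_w)=\lambda\left[\rho_w^2-\rho^2-(m_w-a)(m_w-b)\right].$$
If $w\preceq u$, then $a,b\in I_w$ and $\rho\le\rho_w/40$, so the bracket is positive. If $w$ and $u$ are incomparable, then $a$ and $b$ lie on the same side of $J_w$, so the bracket is negative. ▮

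### 5.2 A Fixed Point Lemma

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathcal W$ be the space of prefix-closed sets of finite sequences from $\mathbb N$, with the product topology. A branch of $W\in\mathcal W$ is a sequence $y=(y_1,y_2,\dots)$ all of whose prefixes lie in $W$.

We use the Lusin–Souslin theorem: every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection [13, Theorem 13.7].

**Lemma 5.4** *For every Borel map $\Gamma:\mathcal W\to\mathbb N^{\mathbb N}$ there is a $W\in\mathcal W$ with exactly one branch $y$, and this branch satisfies $y_{2i}=\Gamma(W)_i$ for all $i\ge1$.*

**Proof:** Enumerate the pairs consisting of a finite binary string and a sequence from $\mathbb N$ of the same length. Through this enumeration, each $x\in\{0,1\}^{\mathbb N}$ describes a set $R_x$ of pairs. Writing $|j$ for the prefix of length $j$, put
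$$W_x=\{\sigma:(x|j,\ \sigma|j)\in R_x\text{ for all }j\le|\sigma|\}.$$
The map $x\mapsto W_x$ is continuous, so $x\mapsto\Gamma(W_x)$ has a Borel graph. Take a closed $E\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $e\mapsto(x(e),g(e))$ from $E$ onto this graph. The set
$$F=\big\{\big(x(e),\ (e_1,g(e)_1,e_2,g(e)_2,\dots)\big):e\in E\big\}$$
is closed, being the graph of a continuous map on $E$ with its coordinates rearranged. For each $x$ there is exactly one $y$ with $(x,y)\in F$, and it satisfies $y_{2i}=\Gamma(W_x)_i$.

Choose $a$ with $R_a=\{(x|j,\ y|j):(x,y)\in F,\ j\ge0\}$. Since $F$ is closed, $y$ is a branch of $W_a$ exactly when $(a,y)\in F$. Take $W=W_a$. ▮

### 5.3 Proof of Theorem 5.1

*The tree.* Nodes are *switches* or *stars*, and the root is a switch. A switch has two children, a switch and a star; stepping to the switch is called *waiting*. A star has many children, all of them switches.

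List the nodes as $u_1,u_2,\dots$ in breadth-first order. We choose the number $c_n$ of children of $u_n$ as we go, and call these children *group $n$*. Put
$$p_0=\tfrac12,\qquad p_n=\frac{p_{n-1}}{2c_n},\qquad \epsilon_n=\frac{p_n}{3},\qquad t_n=\lceil\varphi(\epsilon_n)\rceil.$$
If $u_n$ is a star, take $c_n$ so large that
$$n(2t_n+1)\le2^{-n}c_n.\tag{1}$$
This is possible because $c_n\epsilon_n$ does not depend on $c_n$ and $\varphi(\epsilon)=o(1/\epsilon)$.

Embed the tree as in Section 5.1, and let $\mu_v$ be the point mass at $P_v$. For a set $T$ of nodes, define a mixture $D_T$ as follows. Whenever $u_n\in T$, each $v$ in group $n$ contributes $p_n\mu_v$. The root receives the remaining weight. The groups after the $n$th have total mass at most $p_n$, and the root has mass at least $p_0$. All the $D_T$ live on one countable set, so we may treat every $\mathcal A_i$ as Borel.

*Overlooked children.* Fix $T$ and a star $u=u_n$. Run a learner under $D_T$ with target $h_u$ for $t_n$ requests. A guess *selects* a child $v$ of $u$ if $v$ is the only child for which the guess is positive on more than half of $\mu_v$. The run *touches* $v$ if one of $\hat h_0,\dots,\hat h_{t_n}$ selects $v$, or if it requests a point in $O_w$ for some $w\succeq v$.

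A run touches at most $2t_n+1$ children. By (1), there is a child whose probabilities of being touched by $\mathcal A_1,\dots,\mathcal A_n$ sum to at most $2^{-n}$. Let $o_T(u)\in\{1,\dots,c_n\}$ be the position of the first such child. The map $T\mapsto D_T$ is Borel, and so are the touching probabilities as functions of the distribution [13, Theorem 17.25]. Hence $T\mapsto o_T(u)$ is Borel.

*Pruning.* List the stars as $s_1,s_2,\dots$. Suppose the path from the root to $v$, inclusive, contains $k$ stars. The *code* of $v$ is $(y_1,\dots,y_k)$, where $y_j$ counts the waiting steps after the $(j-1)$st star (or from the root, if $j=1$) and before the $j$th.

For $W\in\mathcal W$, let $T_W$ consist of the nodes $v$ that satisfy both of the following:

- The code $(y_1,\dots,y_k)$ of $v$ belongs to $W$.
- Whenever $2i\le k$ and $s_i$ is a proper ancestor of $v$, the path to $v$ leaves $s_i$ through child number $y_{2i}$.

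The set $T_W$ is closed under ancestors and depends continuously on $W$. Apply Lemma 5.4 to $\Gamma(W)_i=o_{T_W}(s_i)$, obtaining $W$ and its only branch $y$. Put $T=T_W$ and $D=D_T$.

A branch of $T$ with infinitely many stars must have waiting times $y_1,y_2,\dots$. It must also leave each star $s_i$ that it visits through child $y_{2i}=o_T(s_i)$. These instructions define exactly one branch $z^*$, and this branch does lie in $T$. Every other branch of $T$ eventually waits forever, so $T$ has countably many branches. Let $h^*=h_{z^*}$.

*Proof of (a).* The atoms of $D$ are the nodes of $T$ and their children. These form a subtree with the same branches as $T$. By Lemma 5.2, we can list the labelings of the atoms induced by $C_{\rm lin}$.

The tailored learner requests the atoms in a fixed order, which is possible because each occurs among the examples almost surely. It guesses the first consistent labeling in the list, as in Gold's identification by enumeration [7]. Each of the finitely many labelings preceding that of $h$ is refuted at some fixed atom. This gives a finite $\gamma_h$.

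*Proof of (b).* Let $u_n$ be a star on $z^*$. The classifiers $h_v$ for $v$ in group $n$ lie within $3p_n$ of $h^*$, and their region of disagreement contains that group. Hence $\theta_{h^*}\ge c_n/3$. As $c_n\ge2^n$, we get $\theta_{h^*}=\theta_{-h^*}=\infty$.

Now let $h\in C_{\rm lin}$ and $p_n\le r<p_{n-1}$, and put $k=\lfloor r/p_n\rfloor$. Call the root and the atoms in groups before the $n$th *early*. Every member of $B(h,r)$ agrees with $h$ on the early atoms, and differs from it on at most $k$ atoms of group $n$. Later groups have total mass at most $r$. So $\Delta_r\le3r$ unless $u_n$ is a star in $T$.

Suppose $u_n$ is such a star, and every member of $B(h,r)$ changes sign at most once along group $n$. Then a member can differ from $h$ in this group only on the first $k$ points, the last $k$ points, and the $k$ points on each side of the sign change of $h$, if there is one. This gives $\Delta_r\le5r$.

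Consequently, if $\Delta_r>5r$, then $u_n$ is a star in $T$ and some member of $B(h,r)$ changes sign twice along group $n$. No early atom is a proper descendant of $u_n$. By Lemma 5.3, $h$ or $-h$ agrees with $h_{u_n}$ on all early atoms, and these include $u_n$ itself.

If $\theta_h=\infty$, this happens for infinitely many $n$. After negating $h$ if necessary, it happens infinitely often with $h$ itself. For two such indices $n<n'$, the classifier $h$ is positive at $u_n$ and agrees there with $h_{u_{n'}}$. Thus $u_n\preceq u_{n'}$. These stars therefore lie on one branch of $T$, which must be $z^*$. Letting $n\to\infty$ shows that $h=h^*$ on every atom.

*Proof of (c).* Let $u=u_n$ be a star on $z^*$ with $n\ge i$. The next node $v$ on $z^*$ is child number $o_T(u)$. Run $\mathcal A_i$ under $D$ on the targets $h_u$ and $h^*$, with the same examples and random bits. Among the nodes, these targets differ only at $v$ and descendants of $v$.

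With probability at least $1-2^{-n}$, the run on $h_u$ does not touch $v$. In that event the two runs coincide through $\hat h_{t_n}$, and none of these guesses selects $v$. Since $u\in T$, a guess that does not select $v$ has error at least $p_n/2>\epsilon_n$ with respect to $h^*$.

This proves the claim for $S$ along the accuracies $\epsilon_n$ of the stars on $z^*$. The claim for $N$ follows by the Borel–Cantelli lemma. ▮

**Note:** The theorem extends to linear separators in every higher dimension, by placing $D$ on a plane. Parts (a) and (c) also hold for the class of all $h_z$ on the nodes, which has VC dimension $1$.

**Note:** Parts (a) and (c) hold for axis-aligned rectangles as well. Place $v$ at $(m_v-\rho_v,\ m_v+\rho_v)$ and use the rectangles $[-2,\xi]\times[\xi,2]$ as targets. Both coordinate projections of the atoms have countable closure, which gives the analogue of Lemma 5.2.

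### 5.4 Smooth Densities

Atoms are not essential to the failure of adaptation.

**Theorem 5.5** *Let $\mathcal A_1,\mathcal A_2,\dots$ be Borel learners and let $\varphi(\epsilon)=\epsilon^{-o(1)}$. There is a distribution $D$ with a compactly supported $C^\infty$ density such that $(C_{\rm lin},D)$ is learnable at an exponential rate, while conclusion (c) of Theorem 5.1 holds for some open halfplane $h^*$.*

**Proof:** We make two changes to the construction. First, let $\mu_v$ be a rescaled copy of a fixed smooth bump, with density positive exactly on $O_v$. Second, put $p_n=p_{n-1}\sigma_n^n$, where $\sigma_n=\rho_{u_n}/(20c_n)$ is the width of the nodes in group $n$.

We still have $c_np_n\le p_{n-1}/2$. With earlier choices fixed, $\epsilon_n$ is a constant times $c_n^{-n}$. So $\varphi(\epsilon_n)=c_n^{o(1)}$, and (1) can be met. The choice of $T$ and the proof of (c) are unchanged.

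The density contributed by group $n$ has $C^k$ norm $O_k(p_n\sigma_n^{-2(k+2)})$. For $n\ge2k+4$ this is $O_k(p_{n-1})$, which is summable. Hence the density of $D$ is $C^\infty$.

Suppose the boundary of $h$ meets a disc $O_v$ of positive mass. Then $\theta_h<\infty$ by a standard argument (compare [6]). The density is bounded below on a small disc centered on the boundary. So for small $r$, each member of $B(h,r)$ has the same orientation as $h$, and its boundary differs by $O(r)$ in angle and offset. Since the density and its support are bounded, $\Delta_r=O(r)$.

Every other $h$ is constant on each disc of positive mass. By Lemma 5.2, these classifiers fall into countably many classes according to their values on those discs. Let $C_i$ consist of the first $i$ classes together with all $g$ having $\theta_g\le i$.

If a ball of radius $r$ in $C_i$ contains such a $g$, it lies in $B(g,2r)$ and has disagreement mass at most $2ir$. Otherwise it meets only the $i$ fixed classes. Its disagreement mass is then zero once $r$ is below the least distance between them. Thus each $C_i$ has bounded coefficients, and the result quoted in Section 2 gives an exponential rate. ▮

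### 5.5 Learners That Never Stall

The learner of Theorem 4.1 may stall when its hypothesis on $D$ fails. A sampling learner that never stalls can lose at *every* small accuracy.

**Theorem 5.6** *Let $\mathcal A$ be a sampling learner that almost surely never stalls, for every distribution and every target in $C_{\rm lin}$. There are a distribution satisfying Theorem 5.1(a) and a target on which, almost surely, $\mathcal A$ has $N(\epsilon)\ge\epsilon^{-1/5}$ for all sufficiently small $\epsilon$.*

**Proof:** Embed the tree whose nodes at depth $j-1$ have $c_j=2^{2^j}$ children. It has at most $c_j^2$ nodes at depth $j$. For a subtree $T$, let $D_T$ give mass $p_j=2^{-j-1}c_j^{-2}$ to each of its nodes at depth $j\ge1$, and the rest to the root. Put $t_j=2^{-j}c_j$.

Start with the full tree $T_0$ and its root $v_0$. Suppose $T_{j-1}$ contains $v_{j-1}$ and all its descendants. Run $\mathcal A$ for $t_j$ requests under $D_{T_{j-1}}$ with target $h_{v_{j-1}}$. Some child $v_j$ of $v_{j-1}$ is touched with probability at most $3\cdot2^{-j}$. For some $n_j$, the run reads more than $n_j$ examples with probability at most $2^{-j}$.

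Choose $K_j>j$, increasing in $j$, with $n_j2^{-K_j}\le2^{-j}$. Form $T_j$ by deleting all nodes deeper than $K_j$ that do not descend from $v_j$.

The subtree $T=\bigcap_jT_j$ has the single branch $z=(v_0,v_1,\dots)$, so (a) follows as before. It contains all children of each $v_j$. Moreover, $D_T$ is within $2^{-K_j}$ of $D_{T_{j-1}}$ in total variation. Coupling the first $n_j$ examples shows that, under $D_T$, the node $v_j$ is touched with probability at most $5\cdot2^{-j}$.

As in the proof of (c), on target $h_z$ we almost surely have $N(\epsilon)>t_j$ for all large $j$ and all $\epsilon<p_j$. If $p_{j+1}\le\epsilon<p_j$, then $1/\epsilon\le2^{j+2}c_j^4$. Hence $t_j\ge\epsilon^{-1/5}$ for large $j$. ▮

## 6 Conclusions

In the PAC-asymptotic model, a learner designed for a distribution can do much better than one that is merely given it. The hierarchies of [1] therefore cannot in general be replaced by estimates from unlabeled data, even when only two classifiers need special treatment. For closed classes, unlabeled data still recovers the tailored rate on infinitely many long ranges of accuracies. Between those ranges, no guarantee better than $o(1/\epsilon)$ is possible in general.

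Two questions remain open. The first is whether adaptation fails for every closed VC class that has even one distribution with no exponential rate. The second is which natural families of distributions do admit a single learner with exponential rates, given that smoothness of the density is not enough.
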